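# ONE-PASS ROBUST PCA WITH NEARLY MINIMAX ERROR FOR NOISY DATA AND OUTLIERS OF ANY SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online robust PCA (RPCA) estimates an $r$-dimensional subspace of $\mathbb R^n$ from a stream of frames, each containing up to $s$ outliers. The guarantee of Narayanamurthy and Vaswani for MERoP needs noise-free data, an initial estimate, and large outliers. We remove these three requirements together. Up to logarithmic factors, our one-pass algorithm uses $O(nr)$ memory and $O(nr)$ time per frame. It tolerates an outlier fraction of order $1/r$ per column and a constant fraction per row, for every condition number. With noise level $\sigma$ and smallest signal eigenvalue $\lambda^-\gtrsim\sigma^2s$, its subspace error at time $t$, after a burn-in, is $O\big(\sigma(\sqrt{n/t}+\sqrt s)/\sqrt{\lambda^-}\big)$. At these outlier levels no estimator does better by more than a constant factor, even with unlimited time and memory. If only a fraction $b\gtrsim1/r$ of each row holds outliers small enough to hide in the noise, $\sqrt s$ improves to $\sqrt{sb\log(1/b)}$, against a lower bound of $\sqrt{sb}$.

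***Index Terms*—** Online robust PCA, dense noise, minimax rate, limited memory

## 1. INTRODUCTION

RPCA splits a data matrix into a low-rank part and a sparse part [1, 2]. In video, these are the background and the foreground. MERoP [3] does this online with little memory, by finding the outlier support exactly in every frame. Sensor noise, however, affects every pixel, and a foreground pixel that is close to the background cannot be told apart from a noisy one. This paper determines how much such outliers cost, and shows that a memory-efficient algorithm need pay hardly more.

**Problem Statement.** We observe
$$y_t=\ell_t+x_t+\nu_t,\qquad \ell_t=Pa_t,\qquad t=1,\dots,d .$$
Here $P$ is an $n\times r$ matrix with orthonormal columns, the outlier $x_t$ vanishes outside a set $\mathcal T_t$ of size at most $s$, and $\nu_t$ is dense noise of level $\sigma$. The goal is to make $\sin\theta_{\max}(\hat P,P)=\|(I-\hat P\hat P')P\|$ small in one pass.

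A prime denotes transpose, $\|\cdot\|$ the Euclidean or spectral norm, $\|\cdot\|_{\rm row}$ the largest Euclidean norm of a row, and $\circ$ the entrywise product. We put $\mathcal L=\log(nd)$. The letter $C$ denotes large numerical constants, which may differ between uses.

**Contributions.** We strengthen Theorem 2.1 of [3] as follows.

1. We allow dense noise, arbitrarily correlated across pixels, together with outliers of any size. The outlier values may be chosen after seeing the signal and the current noise.
2. We bound the error by a sampling term and a floor. The floor depends on the row fraction of faint outliers only. The memory stays of order $nr\log(nd)$ however many frames must be averaged.
3. We prove a nearly matching lower bound for all estimators.

No initial estimate is used, and the condition number enters only through a logarithm in the running time. Without noise, the conclusions of [3] follow under fewer hypotheses, though with smaller numerical constants (Corollary 2.4).

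## 2. ALGORITHM AND MAIN RESULT

### 2.1. FiROP Algorithm

FiROP (Filtered Robust PCA) never tries to find the outlier support. It repairs the data so that the remaining corruption is small in spectral norm. Its inputs are $r,s$ and the bounds $\sigma,\mu,\eta,\lambda^\pm,b$ of Section 2.2. With $C_0$ the constant of Lemma 4.1, set
$$\beta=10^{-6},\quad \gamma=\sqrt\beta/200,\quad u=\sqrt{\mu r/n},\quad \alpha=\lceil Cr(\eta\mathcal L+\mu)\rceil,$$
$$h=\begin{cases}\log(1/b)&\text{if } b\alpha\ge\mathcal L,\\ \mathcal L&\text{otherwise,}\end{cases}\qquad \tau=2C_0\sigma\sqrt h,\qquad K=\big\lceil\log_2\big(2+\sqrt{s\lambda^+}/\sigma\big)\big\rceil .$$
The stream is cut into *windows* of $\alpha$ frames, and only the current window $Y$ is stored. A *block* is a run of consecutive windows. Two filters act on an $n\times\alpha$ matrix $F$.

**Column filter $\mathrm{Col}(F,\xi)$.** Start with weights $q_i=1$ and perform $R_c=\lceil6\log_2n\rceil$ rounds, each on a fresh copy of $F$. In every column, zero the $s$ entries with the largest $q_iF_{it}^2$. Row $i$ *passes* if what remains of it has norm at most $2\xi$; otherwise $q_i$ is doubled. For each row, output the average over the rounds that it passed.

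**Row filter $\mathrm{Row}(F,\xi,V)$.** Here $V$ has at most $r$ orthonormal columns, and rows $v_1',\dots,v_\alpha'$. For each row $e$ of $F$, start with $\Theta=0$ and perform $R_r=\lceil\beta^{-1}\log(2r)\rceil$ rounds, each on a fresh copy of $e$. Compute scores $\pi_t$ with
$$\pi_t^*\le\pi_t\le4\pi_t^*,\qquad \pi_t^*:=v_t'\exp(\Theta)v_t/\operatorname{tr}\exp(\Theta). \tag{1}$$
Zero every entry with $e_t^2>\xi^2\pi_t/\beta$, and add the matrices $v_tv_t'$ of those entries to $\Theta$. Output the average over all rounds.

**Cleaning.** Let $\psi(z)=z\mathbf 1_{\{|z|\le2\tau\}}$ act entrywise. Given a guess $M$ for the low-rank part of $Y$ and a radius $\zeta$, put $E=Y-M$ and
$$\begin{aligned}\mathcal C(M,\zeta)&=M+\psi(E)+\mathrm{Col}(E-\psi(E),4\zeta),\\ \mathcal R(M,\zeta,V)&=M+\psi(E)+\mathrm{Row}(E-\psi(E),4\zeta,V).\end{aligned}$$
Residuals at the noise level thus pass through unchanged, so the noise can be averaged over windows.

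**Algorithm 1 (FiROP).**

*Subroutine* Blind$(Y)$. Put $M=0$ and $\zeta_*=\tau\sqrt\alpha/\gamma$.

- For $\zeta=2^K\zeta_*,\dots,4\zeta_*,2\zeta_*$: let $V$ hold the right singular vectors of $\mathcal C(M,\zeta)$ with singular value above $\zeta/(8u)$, and set $M\leftarrow\mathcal R(M,\zeta,V)VV'$.
- Return $Y^c=\mathcal C(M,\zeta_*)$.

*Subroutine* Guided$(Y,U,Q,\rho)$. Put $M=0$ and $\zeta_\rho=4\rho\sqrt\alpha$.

- For $\zeta=2^K\zeta_\rho,\dots,4\zeta_\rho,2\zeta_\rho$: set $M\leftarrow QU'\mathcal C(M,\zeta)$.
- Return $Y^c=\mathcal C(M,\zeta_\rho)$, $\hat A=U'Y^c$ and $Y^r=\mathcal R(M,\zeta_\rho,V)$, where $V$ is an orthonormal basis of the row space of $\hat A$.

*Phase 1.*

1. Let $U$ be an $n\times r$ standard Gaussian matrix. Let $m_*$ be the least multiple of $\alpha$ that is at least $(25C_0)^2n\sigma^2/\lambda^-$.
2. For each of $J=\lceil5\log n\rceil$ blocks of $m_*$ frames, run Blind on its windows and set $U\leftarrow\operatorname{orth}\big(\sum Y^c(Y^c)'U\big)$. From now on $U$ is fixed.
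3. Run Blind on one more window. With $\hat A=U'Y^c$, set $Q_0=Y^c\hat A'(\hat A\hat A')^{-1}$ and $\rho_0=16\tau/\gamma$.

*Phase 2.* Put $\rho_{\min}=\tau\sqrt b+C_0\sigma/\sqrt s$. For $k=0,1,\dots$, run Guided$(\cdot,U,Q_k,\rho_k)$ on the windows of the next block of $m_k=2^k\alpha$ frames. Then set
$$\hat P=\operatorname{orth}\Big(\sum Y^c\hat A'\Big),\qquad Q_{k+1}=\Big(\sum Y^r\hat A'\Big)\Big(\sum\hat A\hat A'\Big)^{-1},$$
$$\rho_{k+1}=\rho_k/4+2C_0\sigma\sqrt{(r+\mathcal L)/m_k}+\rho_{\min}.$$

The sums run over the windows of the block and are accumulated as they arrive. We write $\hat P_{(t)}$ for the latest $\hat P$ at time $t$. An operation that is undefined returns an arbitrary value.

### 2.2. Assumptions and Main Result

**Subspace coefficients.** The $a_t$ are independent, $\mathbb E[a_ta_t']=\Lambda$, and $a_t'\Lambda^{-1}a_t\le\eta r$. The eigenvalues of $\Lambda$ lie in $[\lambda^-,\lambda^+]$, with $\lambda^->0$ and $f=\lambda^+/\lambda^-$. The element-wise bound of [3] implies ours.

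**Incoherence.** As in [3], $\|P\|_{\rm row}\le u=\sqrt{\mu r/n}$.

**Noise and outlier values.** For some $\sigma>0$, $\mathbb E\exp(v'\nu_t)\le\exp(\sigma^2\|v\|^2/2)$ for all $v$. Each $\nu_t$ is independent of the collection of all coefficients, earlier noise vectors and earlier outliers. In particular, $x_t$ may be any function of $a_1,\dots,a_d$ and $\nu_1,\dots,\nu_t$. The data are independent of the algorithm's random draws.

**Outlier fractions.** The sets $\mathcal T_t$ are unknown but deterministic. (The proof of [3], given in [4], likewise needs them to be independent of the $a_t$.) Let max-outlier-frac-row be the largest fraction of the frames of a window in which a given row belongs to $\mathcal T_t$. Call $i\in\mathcal T_t$ *faint* if $|(x_t)_i|<5\tau$. Define max-faint-frac-row in the same way, counting only faint entries.

**Theorem 2.1 (Static RPCA in noise).** *Let $c=\gamma^2/4$ and $b\in[0,c]$. In the model above, assume that*

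1. *$1\le s\le cn/(\mu r)$ and max-outlier-frac-row $\le c$;*
2. *max-faint-frac-row $\le b$, which is automatic if $b=c$;*
3. *$\lambda^-\ge C\sigma^2sh$.*

*Let $t_0=C\mathcal L(\eta\alpha+n\sigma^2/\lambda^-)$. With probability at least $1-n^{-10}$, for all $t\in[t_0,d]$,*
$$\sin\theta_{\max}(\hat P_{(t)},P)\le\frac{C\sigma}{\sqrt{\lambda^-}}\left(\sqrt{\frac{n+s\mathcal L}{t}}+1+\sqrt{sbh}\right). \tag{2}$$
*In particular, with $b=c$, and hence with no condition on outlier magnitudes,*
$$\sin\theta_{\max}(\hat P_{(t)},P)\le\frac{C\sigma}{\sqrt{\lambda^-}}\left(\sqrt{n/t}+\sqrt s\right). \tag{3}$$
*The algorithm makes one pass, stores $O(n\alpha)$ numbers, and uses $O\big(nK(\alpha+r\log^3(ndK))\big)$ arithmetic operations per frame, amortized.*

**Theorem 2.2 (Lower bound).** *Let $\mu\ge5$, $1\le s\le cn/(\mu r)$ and $b\le c$, and let $\Lambda$ be diagonal with smallest entry $\lambda^-$. Consider the instances of the model that satisfy conditions 1 and 2 and have $\nu_t\sim\mathcal N(0,\sigma^2I)$. There is a numerical constant $c_1>0$ such that every estimator based on $y_1,\dots,y_d$ has, on some instance and with probability at least $1/3$, error at least*

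*(a) $c_1\min\{1,\sigma\sqrt{n/(d\lambda^-)}\}$;*

*(b) $c_1\min\{1,\sigma\sqrt{sb/\lambda^-}\}$, provided that $\min(s,b\alpha)\ge C\mathcal L$, $b\ge5s/n$ and $b\sigma\le u\sqrt{\lambda^-}$.*

In the range of (b), if $sb\ge1$ or $d\le n$, the two theorems agree at $t=d$ up to a factor $O(\sqrt{\log(1/b)})$. The proviso on $b\alpha$ holds for all $b\gtrsim1/r$. The last proviso follows from condition 3 whenever $s\ge b^2n/(\mu r)$. Thus, at the largest permitted outlier levels, $s\asymp n/(\mu r)\gtrsim\mathcal L$ and constant $b$, the bound (3) is minimax optimal up to a constant.

To recover a frame from an estimate $\hat P$, start at $\hat\ell=0$ and repeat
$$\hat\ell\leftarrow\hat P\hat P'\big(y_t-\mathcal H_s(y_t-\hat\ell)\big), \tag{4}$$
where $\mathcal H_s$ keeps the $s$ entries of largest magnitude.

**Corollary 2.3 (Recovering frames).** *Let $\theta$ be the right side of (2) at time $t-1\ge t_0$. With probability at least $1-2n^{-10}$, at every $t$ with $\theta\le0.09$, running $\lceil\log_5(1/\theta)\rceil$ steps of (4) with $\hat P_{(t-1)}$ gives*
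$$\|\hat\ell_t-\ell_t\|\le3\theta\|\ell_t\|+C\sigma\sqrt{r+s\mathcal L}.$$

**Corollary 2.4 (The setting of [3]).** *Let $\nu_t=0$ and $\varepsilon\in(0,1/4]$, and assume only condition 1. Run Blind on the first window with $b=c$ and $\sigma=\varepsilon\sqrt{\lambda^-/s}/C$. Let $\hat P$ hold the top $r$ left singular vectors of its output. With probability at least $1-n^{-10}$, $\sin\theta_{\max}(\hat P,P)\le\varepsilon/3$, and $O(\log(1/\varepsilon))$ steps of (4) give $\|\hat\ell_t-\ell_t\|\le\varepsilon\|\ell_t\|$ for all $t$.*

If all nonzero outliers have magnitude at least $x_{\min}>2\varepsilon\|\ell_t\|$, thresholding $y_t-\hat\ell_t$ at $x_{\min}/2$ also returns their exact support. Under the magnitude hypothesis of [3], any $\varepsilon\le1/\sqrt r$ suffices for this.

## 3. DISCUSSION

**Table 1.** Comparison of guarantees, with $\mu,\eta$ constant and logarithms omitted.

| Method | Outliers per row | Outlier values | Initial estimate | Noise | Memory |
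|---|---|---|---|---|---|
| AltProj [2] | $O(1/r)$ | any | no | entrywise bounded | $nd$ |
| Convex program [6] | random locations | random signs | no | independent entries | $nd$ |
| MERoP [3] | $O(1/f^2)$ | large | yes | none | $f^2nr$ |
| NORST [4] | $O(1/f^2)$ | large | yes | effective dimension $O(r)$ | $f^2nr$ |
| **FiROP** | $O(1)$ | any | no | dense, correlated | $nr$ |

The closest results are the successors of MERoP. Theorem 2.2 of [4] reaches accuracy $\varepsilon$ if the noise covariance has norm $O(\varepsilon^2\lambda^-)$ and effective dimension $O(r)$. The PCA step analyzed in [5] admits general noise, but for white noise it calls for a stored mini-batch of order $f\sigma^2n\log n/(\lambda^-\varepsilon^2)$ frames. Both papers start from an initial estimate and rely on exact support recovery. The relaxation in Remark 2.3 of [3] allows small outliers only if their total norm shrinks along with the subspace error. Outliers at the noise level do not meet that condition.

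Among batch methods, Chen, Fan, Ma and Yan [6] obtain the outlier-free rate when the outliers have random locations and signs. Theorem 2.2(b) shows that this rate is out of reach for arbitrary values. The bounds in [7, 8] allow arbitrary supports and contain an outlier term, but they do not vanish with the noise. Kong, Qiao and Sen [9] recover the subspace without incoherence, from exactly low-rank Gaussian data with random outlier locations. The streaming algorithm of [10] treats a different model, in which whole frames are corrupted.

Several of our tools are borrowed. Alternating between cleaning and projection with a shrinking threshold comes from AltProj [2]. The filters use scalar and matrix multiplicative weights [11]. Matrix-exponential outlier scores and their fast approximation are from [12], and spectral reweighting is used for regression in [13]. Block power iteration for streams is from [14, 15], and growing blocks appear in [16]. Iteration (4) is hard-thresholding regression in the style of [17]. The two-point argument for Theorem 2.2(b) follows [18].

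Our analysis combines these tools by measuring progress in $\|\cdot\|_{\rm row}$. Column sparsity converts this norm to the spectral norm, and the row filter contracts it. The predictor $Q_k$ carries accuracy between windows, so later windows can be cleaned below the noise level.

The result has limitations. The constant $c$ is far smaller than the constants in [3], the window has an extra term $\mu r$, and the running time has extra logarithms. We report no experiments. Condition 3 does not appear in [4], so the two noise models are not nested. We do not know whether condition 3 can be weakened for small $b$, or whether the factor $h$ and the term $1$ in (2) can be removed.

## 4. PROOFS

For a window or block, let $L=[\ell_t]$, $G=[\Lambda^{-1/2}a_t]$ and $B=P\Lambda^{1/2}$, so that $L=BG$. Let $\Omega=\{(i,t):i\in\mathcal T_t\}$ and $\Omega_i=\{t:i\in\mathcal T_t\}$. The subscript $\Omega_i$ selects columns of $G$ and rows of $V$. Let $N$ be the noise matrix **with its entries in $\Omega$ set to zero**. Then $Y-L-N$ is supported on $\Omega$.

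Conditions 1 and 3 give
$$u\sqrt s\le\gamma,\qquad \rho_0\sqrt s\le\gamma\sqrt{\lambda^-}. \tag{5}$$
The second inequality is not used before Section 4.4.

### 4.1. Concentration

**Lemma 4.1.** *For a numerical constant $C_0$, the following hold with probability at least $1-n^{-11}$.*

* *(E1) In each window, the singular values of $G$ lie in $[0.9\sqrt\alpha,1.1\sqrt\alpha]$, and $\|G_{\Omega_i}\|\le0.9\gamma\sqrt\alpha$ for all $i$.*
* *(E2) In each window, $\|N\|_{\rm row}\le C_0\sigma\sqrt\alpha$. In each window after $U$ is fixed, $\|U'N\|\le C_0\sigma\sqrt\alpha$.*
* *(E3) In each window or block of $m$ frames, $\|N\|\le C_0\sigma(\sqrt n+\sqrt m)$ and $\|NG'\|_{\rm row}\le C_0\sigma\sqrt{m(r+\mathcal L)}$.*
* *(E4) In each window and row, $\sum_t\nu_{it}^2\mathbf 1_{\{|\nu_{it}|>\tau\}}\le\tau^2b\alpha$.*

*Proof.* The columns of $G$ are independent and isotropic, with squared norm at most $\eta r$. Since $|\Omega_i|\le\gamma^2\alpha/4$ and $\alpha\ge C\eta r\mathcal L$, (E1) follows from the matrix Chernoff inequality [19].

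Since $\Omega$ is deterministic, $v'Nw$ is sub-Gaussian with parameter $\sigma\|v\|\|w\|$ for all fixed $v,w$. This remains true conditionally on $G$ and, for later windows, on $U$. The usual net argument [20], with $m\ge\alpha\ge r+\mathcal L$, gives (E2) and (E3).

If $b\alpha<\mathcal L$, then $h=\mathcal L$, and with the required probability no noise entry exceeds $\tau$. Otherwise, the sub-Gaussian bound $\mathbb E\exp(3\nu_{it}^2/(8\sigma^2))\le2$ gives
$$\mathbb E\exp\big(\nu_{it}^2\mathbf 1_{\{|\nu_{it}|>\tau\}}/(4\sigma^2)\big)\le1+2e^{-\tau^2/(8\sigma^2)}\le1+b .$$
By Markov's inequality, (E4) fails for a given row and window with probability at most $\exp(-b\alpha(C_0^2h-1))\le(nd)^{-14}$. A union bound finishes the proof. ∎

From now on we assume (E1)–(E4) and (1). Section 4.6 shows how to ensure (1).

### 4.2. The filters

If $W$ has entries in $[0,1]$ and column sums at most $k$, then
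$$\|W\circ H\|\le\sqrt k\,\|H\|_{\rm row}. \tag{6}$$
Indeed, Cauchy–Schwarz gives $((W\circ H)z)_i^2\le\|H\|_{\rm row}^2\sum_tW_{it}^2z_t^2$, and we sum over $i$.

**Lemma 4.2.** *Suppose that $F-H$ is supported on $\Omega$ and $\|H\|_{\rm row}\le\xi$.*

*(a) $\|\mathrm{Col}(F,\xi)-H\|\le5\sqrt s\,\xi$ and $\|\mathrm{Col}(F,\xi)-H\|_{\rm row}\le3\xi$.*

*(b) If $\|V_{\Omega_i}\|^2\le\beta$ for all $i$, then $\|(\mathrm{Row}(F,\xi,V)-H)V\|_{\rm row}\le6\sqrt\beta\,\xi$.*

*Proof.* (a) Each round leaves no more $q$-weighted energy than zeroing $\Omega$ would, hence at most $\xi^2\sum_iq_i$. The failing rows therefore carry at most a quarter of the weight, and the total weight grows by a factor of at most $5/4$. A row that fails $j$ times satisfies $2^j\le n(5/4)^{R_c}$, so $j\le R_c/2$.

The output is thus $W\circ F$, where $W$ has entries in $[0,1]$ and $\sum_i(1-W_{it})\le2s$. By convexity $\|W\circ F\|_{\rm row}\le2\xi$, which gives the row bound. Off $\Omega$ the error is $-(1-W)\circ H$. By (6), this part has norm at most $\sqrt{2s}\,\xi$, and the part on $\Omega$ has norm at most $3\sqrt s\,\xi$.

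(b) Fix row $i$ and a round. We have $\sum_{t\in\Omega_i}\pi_t^*\le\beta$. A zeroed entry outside $\Omega_i$ has $\pi_t^*\le\beta H_{it}^2/\xi^2$. So the $\pi_t^*$ of all zeroed entries sum to at most $2\beta$.

The increment $\Theta_+$ satisfies $0\preceq\Theta_+\preceq I$, so $\exp(\Theta_+)\preceq I+2\Theta_+$. By the Golden–Thompson inequality,
$$\operatorname{tr}\exp(\Theta+\Theta_+)\le(1+4\beta)\operatorname{tr}\exp(\Theta).$$
At the end, $\|\Theta\|\le\log r+4\beta R_r\le5\beta R_r$. Writing the output as $w\circ e$, this says that $V'\operatorname{diag}(1-w)V\preceq5\beta I$. The entries outside $\Omega_i$ therefore contribute at most $\sqrt{5\beta}\,\xi$ to the projected error.

In each round, the surviving entries in $\Omega_i$ have energy at most $(\xi^2/\beta)\sum_{t\in\Omega_i}\pi_t\le4\xi^2$. So the error on $\Omega_i$ has norm at most $3\xi$, and it contributes at most $3\sqrt\beta\,\xi$. ∎

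**Lemma 4.3.** *Suppose that $\|L-M\|_{\rm row}\le\zeta$ and $\zeta\ge2\tau\sqrt{b\alpha}$. Then $\mathcal C(M,\zeta)=L+N+Z$, where*
$$\|Z\|\le20\sqrt s\,\zeta,\qquad\|Z\|_{\rm row}\le12\zeta .$$
*If also $\|V_{\Omega_i}\|^2\le\beta$ for all $i$, then $\mathcal R(M,\zeta,V)=L+N+\tilde Z$, where $\|\tilde ZV\|_{\rm row}\le24\sqrt\beta\,\zeta$.*

*Proof.* Put $D=L-M$ and $H=D+N-\psi(E)$. Then $E-\psi(E)-H$ is supported on $\Omega$. We claim that, entrywise,
$$|H|\le2|D|+2|\nu|\mathbf 1_{\{|\nu|>\tau\}}+2\tau\mathbf 1_{\rm faint}. \tag{7}$$

Off $\Omega$, $E=D+\nu$ and $H=E\mathbf 1_{\{|E|>2\tau\}}$. If $|\nu|\le\tau$, then $|H|\le2|D|$. Otherwise $|H|\le|D|+|\nu|$.

On $\Omega$, $H=D-\psi(E)$ and $|\psi(E)|\le2\tau$. This proves (7) if the entry is faint or $|\nu|>\tau$. In the remaining case $|x+\nu|\ge4\tau$, so $\psi(E)\ne0$ forces $|D|\ge2\tau\ge|\psi(E)|$.

By (7), (E4) and condition 2, $\|H\|_{\rm row}\le2\zeta+4\tau\sqrt{b\alpha}\le4\zeta$. Apply Lemma 4.2 with $\xi=4\zeta$. ∎

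### 4.3. Cleaning without an initial estimate

**Lemma 4.4.** *Blind returns $L+N+Z$ with $\|Z\|\le20\sqrt s\,\zeta_*$ and $\|Z\|_{\rm row}\le12\zeta_*$.*

*Proof.* Initially $\|L\|_{\rm row}\le1.1\sqrt{\alpha\lambda^+}\le2^K\zeta_*$. By Lemma 4.3, it suffices to show that one step turns the bound $\|L-M\|_{\rm row}\le\zeta$, for $\zeta\ge\zeta_*$, into the bound $\zeta/2$.

Write $\mathcal C(M,\zeta)=L+N+Z$ and $\omega=\zeta/(8u)$. Since $\alpha\ge\mu r$, (E3) gives $u\|N\|\le\tau\sqrt\alpha\le\gamma\zeta$. With Lemma 4.3 and (5),
$$\|N+Z\|\le21\gamma\zeta/u=168\gamma\omega .$$
By Weyl's inequality, $V$ has at most $r$ columns.

Let $\Pi$ project onto the row space of $G$. Since $L(I-\Pi)=0$ and the retained singular values exceed $\omega$, we have $\|(I-\Pi)V\|\le\|N+Z\|/\omega\le168\gamma$. By (E1), $\|(\Pi V)_{\Omega_i}\|\le\gamma$. Hence $\|V_{\Omega_i}\|\le169\gamma\le\sqrt\beta$, and the second part of Lemma 4.3 applies.

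The new error is $L(I-VV')-(N+\tilde Z)VV'$. Since $L=PP'L$,
$$\|L(I-VV')\|_{\rm row}\le u\|L(I-VV')\|\le u(\omega+\|N+Z\|)\le(1/8+21\gamma)\zeta .$$
The other term has row norm at most $(\gamma+24\sqrt\beta)\zeta$. The sum is below $\zeta/2$. ∎

### 4.4. Phase 1

Let $P_\perp$ be an orthonormal basis of the complement of $\operatorname{span}(P)$, and let $\mathcal K=\{v:\|P_\perp'v\|\le\|P'v\|\}$.

**Lemma 4.5.** *Suppose that $\sigma_r(P'W)\ge a>0$ and $\|P_\perp'W\|\le\delta a$, with $\delta\le0.1$. Let $T=WW'/a^2$.*

*(a) If $v\in\mathcal K$, then $\|P'Tv\|\ge0.9\|P'v\|$ and $\|P_\perp'Tv\|\le2\delta\|P'Tv\|$. In particular, $Tv\in\mathcal K$.*

*(b) If $Tv\notin\mathcal K$, then $\|Tv\|\le0.02\|v\|$.*

*Proof.* Scale so that $a=1$. Let subscripts 1 and 2 denote multiplication by $P'$ and $P_\perp'$. Put $z=W_1'v_1+W_2'v_2$, and let $\Pi$ project onto the row space of $W_1$. Then $(Tv)_j=W_jz$ and $\|W_1z\|\ge\|\Pi z\|$.

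In (a), $\|W_2'v_2\|\le\delta\|W_1'v_1\|$. Hence $\|W_1z\|\ge(1-\delta)\|W_1'v_1\|$ and $\|W_2z\|\le\delta(1+\delta)\|W_1'v_1\|$. Since $\|W_1'v_1\|\ge\|v_1\|$, both claims follow.

In (b), $\|\Pi z\|\le\|W_2z\|\le\delta\|z\|$ and $\|(I-\Pi)z\|\le\delta\|v\|$. So $\|z\|\le\delta\|v\|/(1-\delta)$, and $\|Tv\|\le\sqrt2\,\delta\|z\|\le0.02\|v\|$. ∎

Concatenating $k$ windows multiplies a common bound on their spectral norms by at most $\sqrt k$. On a block of Phase 1, Lemma 4.4, (E3) and (5) therefore give
$$\|N+Z\|\le C_0\sigma(\sqrt n+\sqrt{m_*})+20\tau\sqrt{sm_*}/\gamma\le0.05\sqrt{m_*\lambda^-}.$$
By (E1), Lemma 4.5 applies to each cleaned block with $a=0.8\sqrt{m_*\lambda^-}$. Let $\Phi=T_J\cdots T_1$ be the product of the resulting operators. Part (a), applied to $\operatorname{span}(P)$, shows that $\sigma_r(\Phi)\ge0.9^J$.

Blind does not use the Gaussian starting matrix $\Gamma$, so $\Gamma$ is independent of $\Phi$. Its projection on the top $r$ right singular vectors of $\Phi$ is an $r\times r$ standard Gaussian matrix. Thus, except with probability $n^{-11}$,
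$$\sigma_r(\Phi\Gamma)\ge0.9^Jn^{-13},\qquad\|\Gamma\|\le3\sqrt n .$$
Suppose that $\Phi\Gamma w\notin\mathcal K$ for a unit vector $w$. By (a), no earlier iterate lies in $\mathcal K$. By (b), $\|\Phi\Gamma w\|\le3\sqrt n\,(0.02)^J$, which contradicts the choice of $J$. Hence
$$\operatorname{span}(U)\subset\mathcal K,\qquad\sigma_r(U'P)\ge1/\sqrt2 . \tag{8}$$

### 4.5. Phase 2

Put $S=U'B$ and $Q_*=BS^{-1}=P(U'P)^{-1}$. By (8),
$$\|S^{-1}\|\le\sqrt{2/\lambda^-},\qquad\|Q_*\|_{\rm row}\le\sqrt2\,u .$$
For cleaned data $Y^c=L+N+Z$, put $\Delta=U'(N+Z)$ and $\hat G=G+S^{-1}\Delta$. Then $\hat A=S\hat G$ and $L=B\hat G-Q_*\Delta$. Consequently, for any $\tilde Z$, the matrix $Q=(L+N+\tilde Z)\hat A'(\hat A\hat A')^{-1}$ satisfies
$$QS-B=(N+\tilde Z-Q_*\Delta)\hat G'(\hat G\hat G')^{-1}. \tag{9}$$
If a window has $\|\Delta\|\le81\rho\sqrt{s\alpha}$ with $\rho\le\rho_0$, then (5) and (E1) give
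$$\|S^{-1}\Delta\|\le115\rho\sqrt{s\alpha/\lambda^-}\le115\gamma\sqrt\alpha,\qquad 0.8\sqrt\alpha\le\sigma_r(\hat G)\le\|\hat G\|\le1.2\sqrt\alpha . \tag{10}$$

**Lemma 4.6.** *For all $k$, $\|Q_kS-B\|_{\rm row}\le\rho_k$. In each window of block $k$, $Y^c=L+N+Z$ with $\|Z\|\le80\rho_k\sqrt{s\alpha}$.*

*Proof.* Since $\rho_{k+1}\le\rho_k/4+3\tau$, we always have $\rho_{\min}\le\rho_k\le\rho_0$. We use induction on $k$.

*Base case.* In the window that defines $Q_0$, Lemma 4.4 and (E2) give $\|\Delta\|\le21\sqrt s\,\zeta_*$, so (10) holds with $\rho=\rho_0$. By (9) with $\tilde Z=Z$,
$$\|Q_0S-B\|_{\rm row}\le(\gamma+12+30\gamma)\zeta_*/(0.8\sqrt\alpha)\le\rho_0 .$$

*Cleaning.* Assume the bound for $Q=Q_k$ and $\rho=\rho_k$. Since $Q=Q_*+(QS-B)S^{-1}$, (5) gives $\|Q\|_{\rm row}\le3\gamma/\sqrt s$.

Suppose that $\|L-M\|_{\rm row}\le\zeta$ with $\zeta\ge\zeta_\rho$, as holds initially by the choice of $K$. Lemma 4.3, (E2) and $\rho\ge\rho_{\min}$ give $\|\Delta\|\le\rho\sqrt{s\alpha}+20\sqrt s\,\zeta$. The next error is
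$$L-QU'\mathcal C(M,\zeta)=(B-QS)G-Q\Delta .$$
Its row norm is at most $1.1\rho\sqrt\alpha+61\gamma\zeta\le\zeta/2$.

The loop therefore ends with $\|L-M\|_{\rm row}\le\zeta_\rho$. This gives the bound on $Z$, and also $\|\Delta\|\le81\rho\sqrt{s\alpha}$. By (10) and (E1), $\|V_{\Omega_i}\|\le116\gamma/0.8\le\sqrt\beta$. So $Y^r=L+N+\tilde Z$ with $\|\tilde ZV\|_{\rm row}\le96\sqrt\beta\,\rho\sqrt\alpha$.

*Update.* In each window $\hat G'=VV'\hat G'$. Using (5), (10) and $\|N\|_{\rm row}\le\rho_0\sqrt\alpha$, we obtain
$$\|\tilde Z\hat G'\|_{\rm row}\le116\sqrt\beta\rho\alpha,\qquad\|Q_*\Delta\hat G'\|_{\rm row}\le138\gamma\rho\alpha,\qquad\|N(S^{-1}\Delta)'\|_{\rm row}\le115\gamma\rho\alpha .$$
These sum to at most $\rho\alpha/8$. Add them over the windows, and bound the remaining term $NG'$ on the whole block by (E3). On the block, $\|(\hat G\hat G')^{-1}\|\le2/m_k$. Thus (9) gives
$$\|Q_{k+1}S-B\|_{\rm row}\le\rho_k/4+2C_0\sigma\sqrt{(r+\mathcal L)/m_k}\le\rho_{k+1}.\qquad∎$$

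### 4.6. Proof of Theorem 2.1

**Error.** Consider block $k$. If $\|N+Z\|\le0.05\sqrt{m_k\lambda^-}$, then (8) and Lemma 4.5(a), with $a=0.8\sqrt{m_k\lambda^-}$, give
$$\sin\theta_{\max}(\hat P,P)\le20\|N+Z\|/\sqrt{m_k\lambda^-}.$$
Otherwise this inequality is trivial. By (E3) and Lemma 4.6,
$$\sin\theta_{\max}(\hat P,P)\le\frac{C}{\sqrt{\lambda^-}}\Big(\sigma\sqrt{n/m_k}+\sigma+\sqrt s\,\rho_k\Big).$$
Unrolling the recursion for $\rho_k$ and using $sr\le n$ gives
$$\sqrt s\,\rho_k\le C\sigma\Big(\sqrt{sh}\,(\alpha/m_k)^2+\sqrt{(n+s\mathcal L)/m_k}+\sqrt{sbh}+1\Big).$$

Phase 1 uses $Jm_*+\alpha\le t_0/2$ frames. So at time $t\ge t_0$, the last completed block has $m_k\ge t/8\ge\eta\mathcal L\alpha$. Since $h\le\mathcal L$ and $s\alpha/n\le C\eta\mathcal L$, we get $sh(\alpha/m_k)^4\le Cn/m_k$. This proves (2). For $b=c$, the number $h$ is a constant and $\mathcal L\le t$, which gives (3).

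**Scores.** Since $\sum_tv_tv_t'=I$, the $\pi_t^*$ are the numbers $\|\exp(\Theta/2)v_t\|^2$ divided by their sum. As $0\preceq\Theta\preceq R_rI$, a Taylor polynomial of degree $O(R_r)$ approximates $\exp(\Theta/2)$ to relative error $0.01$ on every eigenvalue. A fresh Gaussian sketch with $C\log(ndK)$ rows then preserves all $\alpha$ squared norms to relative error $0.1$. Twice the resulting ratios satisfy (1).

By a union bound, this holds in all calls except with probability $n^{-11}$. Together with Lemma 4.1 and Section 4.4, the total failure probability is at most $3n^{-11}\le n^{-10}$.

**Cost.** The matrix $\Theta$ equals $V'DV$ for a diagonal matrix $D$ of counts, so multiplying a vector by it costs $O(\alpha r)$. One row filter therefore costs $O(n\alpha r\log^3(ndK))$. One column filter costs $O(n\alpha\log n)$, and one SVD costs $O(n\alpha^2)$. A window needs $O(K)$ of each. Processing data rows and sketch rows one at a time, we store only $O(1)$ matrices of size at most $n\times\alpha$. ∎

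### 4.7. Proof of Corollaries 2.3 and 2.4

Let $e=\ell_t-\hat\ell$ and $z=x_t-\mathcal H_s(x_t+e+\nu_t)$. Let $I$ be the union of $\mathcal T_t$ and the set selected by $\mathcal H_s$. The best-approximation property of $\mathcal H_s$ gives $\|z\|\le2\|(e+\nu_t)_I\|$. The rows of $\hat P$ indexed by $I$ form a matrix of norm at most $\sqrt{2s}\,u+\theta\le0.1$.

The next error is $(\ell_t-\hat P\hat P'\ell_t)-\hat P\hat P'(\nu_t+z)$, so its norm is at most
$$\theta\|\ell_t\|+\|\hat P'\nu_t\|+0.2\big(\|e\|+\sqrt{2s}\,\|\nu_t\|_\infty\big).$$
Since $\hat P_{(t-1)}$ is independent of $\nu_t$, the noise terms are $O(\sigma\sqrt{r+s\mathcal L})$ for all $t$, except with probability $n^{-10}$. Iterating proves Corollary 2.3.

In Corollary 2.4, $N=0$, and Lemma 4.4 gives $\|Z\|\le0.1\varepsilon\sqrt{\alpha\lambda^-}$. Hence $\|P_\perp'\hat P\|\le\|Z\|/\sigma_r(L+Z)\le\varepsilon/3$. Apply the same recursion with $\theta=\varepsilon/3$ and $\nu_t=0$. ∎

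### 4.8. Proof of Theorem 2.2

Let $a_t=\Lambda^{1/2}g_t$, where the entries of $g_t$ are independent signs, and order $\Lambda$ so that $\Lambda_{rr}=\lambda^-$. Take the first $r-1$ columns of $P$ to be constant on disjoint sets of $\lfloor n/(2r)\rfloor$ coordinates. Put $k=\lfloor n/4\rfloor$, and take the last column to be
$$\sqrt{1-\delta^2}\,p_0+\delta w,\qquad\delta\le1/2 .$$
Here $p_0$ is a constant unit vector on $k$ further coordinates, and $w$ is a unit vector on another $k$ coordinates.

If $w'\tilde w\le1/2$, the two corresponding subspaces are at distance at least $\delta/\sqrt2$. By the triangle inequality, no estimate is within $\delta/3$ of both.

(a) Use no outliers. By the Gilbert–Varshamov bound, there are $e^{k/8}$ vectors $w\in\{\pm k^{-1/2}\}^k$ with pairwise inner products at most $1/2$. All the resulting matrices $P$ are $5$-incoherent. Even if the $a_t$ are revealed, the Kullback–Leibler divergence between any two data laws is at most $2d\lambda^-\delta^2/\sigma^2$. Fano's inequality proves the claim when $\delta$ is a small multiple of $\min\{1,\sigma\sqrt{n/(d\lambda^-)}\}$.

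(b) Let $k_1=\lfloor s/b\rfloor$, so that $s/(2b)\le k_1\le k$. Take $w=\pm w_0$, where $w_0$ is a constant unit vector on $k_1$ coordinates. Put
$$\delta=\min\Big\{\tfrac12,\tfrac14\sigma\sqrt{sb/\lambda^-}\Big\},\qquad m=\delta\sqrt{\lambda^-/k_1}\le\sigma b/\sqrt8 .$$
Incoherence holds because $\delta^2/k_1\le\sigma^2b^2/\lambda^-\le u^2$. On these $k_1$ coordinates, a clean entry multiplied by $(g_t)_r$ has the density $\phi_\pm$ of $\mathcal N(\pm m,\sigma^2)$. The total variation distance $v$ between $\phi_+$ and $\phi_-$ is at most $m/\sigma\le p:=b/2$.

Define probability densities $\chi_\pm$ by
$$p\chi_\pm=(1-p)\max(\phi_\mp-\phi_\pm,0)+\big(p-(1-p)v\big)\phi_+ .$$
Then $(1-p)\phi_++p\chi_+=(1-p)\phi_-+p\chi_-$.

Put each of the $k_1$ coordinates in $\mathcal T_t$ independently with probability $p$. Choose the outlier there so that the observed entry equals $(g_t)_r$ times an independent draw from $\chi_\pm$. The data now have the same law under both signs. So under one sign, the error is at least $\delta/3$ with probability at least $1/2$.

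Each column has at most $s/2$ outliers in expectation, and each row of a window has at most $b\alpha/2$. By Chernoff's bound, the limits $s$ and $b\alpha$ are all respected with probability at least $0.9$. Hence some fixed admissible sequence $(\mathcal T_t)$ gives error at least $\delta/3$ with probability at least $0.4$. ∎
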